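# Linear extreme bandits: the exact price of dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor of several dependent signals often records one linear combination of them at a time, hoping to catch the largest burst. We study this task as an extreme bandit whose arms are the directions of $\mathbb R^d$. Every projection is second order Pareto with parameters $\alpha>1$ and $\beta$, and the dependence between sources is otherwise arbitrary. We determine the exponent of the minimax extreme regret. Relative to the oracle's reward, the regret is

$$n^{-1/(2+1/\beta+\kappa)+o(1)},\qquad \kappa=\begin{cases}0&\text{if }\alpha\text{ is an even integer},\\ \dfrac{d-1}{\alpha+1}&\text{otherwise.}\end{cases}$$

Linear structure removes the curse of dimensionality from classical bandits, but in extreme bandits it does so only for even tail indices. For all other indices it is worth exactly one derivative more than the objective has in general. Our algorithm, DirectionHunter, attains this rate and can be run without knowing $\alpha$.

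## 1 Introduction

Large bursts are the events of interest in network monitoring, array signal processing and financial stress testing. The sources in these applications are heavy-tailed and dependent, and an instrument seldom watches one of them alone. An antenna array forms a beam, an analyst follows a portfolio, and a traffic monitor tracks a weighted sum of deviations from a baseline. One linear combination is observed per step, and its weights can be chosen adaptively.

Carpentier and Valko [8] studied the search for the largest value among $K$ separate heavy-tailed sources, under the name *extreme bandits*. Their ExtremeHunter algorithm earns almost as much as an oracle that knows the best source. In classical bandits, passing from separate arms to all their linear combinations is cheap: the dimension multiplies the regret but does not enter the exponent of the horizon. We ask whether this remains true when the reward is the maximum instead of the sum.

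In general it does not, and we find the correct exponent. The quantity to maximize turns out to be a positive mixture of the functions $a\mapsto|\langle a,\theta\rangle|^\alpha$. For even $\alpha$ this is a polynomial. Otherwise it can be singular along unknown hyperplanes, and it can conceal a narrow peak that no other direction reveals. DirectionHunter measures the singularities from bandit feedback, cuts the sphere into cells adapted to them, and stops measuring where that would cost too much regret.

## 2 Learning model for linear extreme bandits

At each time $t\le n$, the $d\ge2$ sources emit a vector $X_t\in\mathbb R^d$. These vectors are i.i.d. with unknown law $P$. Using its past observations and its own randomness, the learner $\pi$ picks a direction $a_t$ on the unit sphere $\mathbb S$ and observes only $\langle a_t,X_t\rangle$. Its reward and the oracle's expected reward are

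$$G_n=\max_{t\le n}|\langle a_t,X_t\rangle|,\qquad \mathbb E[G_n^*]=\sup_{a\in\mathbb S}\mathbb E\Big[\max_{t\le n}|\langle a,X_t\rangle|\Big].$$

**Definition 1.** The *extreme regret* is $R_n=\mathbb E[G_n^*]-\mathbb E[G_n]$.

With positive sources and only the coordinate directions allowed, this is the model of [8].

## 3 Multivariate heavy-tailed distributions

We impose the second order condition of [8, 11] on every arm.

**Definition 2.** Let $\alpha>1$, $\beta>0$ and $L\ge1$. The class $\mathcal P$ consists of the laws for which some function $C$ on $\mathbb S$ satisfies $1/L\le\sup C\le L$ and

$$\big|\mathbb P(|\langle a,X\rangle|>x)-C(a)x^{-\alpha}\big|\le Lx^{-\alpha(1+\beta)}\quad\text{for all }a\in\mathbb S,\ x>0.\tag{1}$$

Examples are multivariate Student laws and symmetric stable laws with $\alpha<2$. Lighter directions, with $C(a)=0$, are allowed. By Theorem 1 below they lie in a proper subspace, so the learner must compare scales rather than tail indices.

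We write $C^*=\sup C$, $\Delta(a)=C^*-C(a)$ and

$$D=d-1,\qquad q=2+1/\beta,$$

and define $\kappa$ as in the abstract. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\alpha,\beta,L$ and the parameter $\eta$ of Theorem 2.

Parity enters through two standard facts. First, away from the origin, the Fourier transform of $|t|^\alpha$ is $c_\alpha|\xi|^{-1-\alpha}$, where $c_\alpha=-2\Gamma(\alpha+1)\sin(\pi\alpha/2)$. This constant vanishes exactly for even $\alpha$. Second, if a smooth function equals a power of $|t|$ for large $|t|$, then its transform is smooth off the origin and decays rapidly with all its derivatives.

Fix a smooth even $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. The two facts give

$$\widehat{\chi|\cdot|^\alpha}(\xi)=c_\alpha|\xi|^{-1-\alpha}+O(|\xi|^{-N})\quad\text{as }|\xi|\to\infty,\text{ for every }N.\tag{2}$$

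## 4 Related work

The max $K$-armed problem was introduced in parametric form [9, 22] and treated for second order Pareto arms in [8]. Achab et al. [1] sharpened that analysis and related it to a classical bandit with censored rewards. Bhatt et al. [6] and Baudry et al. [5] weakened the tail assumptions, and Nishihara et al. [19] showed that some assumption is necessary. All of these works concern finitely many unrelated arms. We know of no earlier bound on extreme regret with linear actions.

Heavy-tailed linear bandits [20, 23] maximize a sum, so their objective is linear in $a$. In bandit PCA [7, 14] it is quadratic, as ours is when $\alpha=2$. Smooth continuum-armed bandits [17] use local polynomial models on a regular grid.

Integer exponents are known to be exceptional when regular variation is characterized through projections [3], and even exponents are exceptional in $\ell_p$ subspace sketching [16]. Matoušek [18] used partitions crossed by few hyperplanes to approximate zonoids, and [16, 21] extended this to higher powers. That geometric idea underlies our Lemma 4. In those works the mixing measure is given, whereas we must find the partition from observations and pay for them.

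We also borrow cuttings built from random samples [10, 12], barycentric spanners [2], and elimination under a misspecified linear model [15]. Our lower bound combines tail perturbations in the style of Hall and Welsh [11] with the hidden-peak argument for continuum-armed bandits [13]. The additional task is to realize all the perturbed arms as projections of a single law.

## 5 Direction Hunter

We first identify the benchmark. The proof is in the appendix.

**Theorem 1.** *For each $P\in\mathcal P$ there is a positive measure $S$ on $\mathbb S$, of mass at most $d^{1+\alpha/2}L$, such that*

$$C(a)=\int|\langle a,\theta\rangle|^\alpha\,dS(\theta).\tag{3}$$

*Moreover, $\mathbb E[G_n^*]\sim(nC^*)^{1/\alpha}\Gamma(1-1/\alpha)$.*

In particular, $C$ is Lipschitz and attains its maximum. We call $\Delta(a)$ the *cost* of pulling $a$.

The algorithm learns about $C$ through one routine. For $\delta\le1$, Estimate$(a,\delta)$ sets $u=(2L/\delta)^{1/(\alpha\beta)}$ and pulls $a$ a total of $\lceil c\,\delta^{-q}\log^2n\rceil$ times. It returns $u^\alpha$ times the fraction of observations whose magnitude exceeds $u$. Values $\delta>1$ are replaced by $1$.

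By (1), the bias is at most $\delta/2$. Each summand lies in $[0,u^\alpha]$ and has variance $O(u^\alpha)$. Hence, for a large enough constant $c$, Bernstein's inequality bounds the error by $\delta$ with probability at least $1-2e^{-\log^2n}$.

> **Algorithm 1: DirectionHunter**
>
> **Input:** $n,d,\alpha,\beta,L,\eta$.
>
> **Initialize:** $b\gets$ any direction, $\ \varepsilon\gets L$, $\ \varepsilon_n\gets n^{-1/(q+\kappa)}$.
>
> **Run:** while $\varepsilon>\varepsilon_n$, perform the following round.
> 1. $\varepsilon\gets\varepsilon/2$.
> 2. If $\alpha$ is even, $\mathcal W\gets\{\mathbb S\}$. Otherwise, $\mathcal W\gets$ Partition$(b,\varepsilon)$.
> 3. $b\gets$ Eliminate$(\mathcal W,b,\varepsilon)$.
>
> Then keep pulling $b$. Stop whenever $n$ pulls have been made.

Partition produces sets on which $C$ is almost a polynomial, and Eliminate finds an $\varepsilon$-optimal direction in their union. Both are specified in Section 6. Our main result is the following.

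**Theorem 2.** *Let $d\ge2$, $\alpha>1$ and $\beta>0$.*

*(a) For every $L\ge1$, every $\eta>0$ and all large $n$, DirectionHunter satisfies*
$$\sup_{P\in\mathcal P}R_n\lesssim n^{\frac1\alpha-\frac1{q+\kappa}+\eta}.$$
*For even $\alpha$, the factor $n^\eta$ can be replaced by $\log^2n$.*

*(b) If $L\ge L_0(d,\alpha,\beta)$, then for all large $n$ every policy satisfies*
$$\sup_{P\in\mathcal P}R_n\gtrsim n^{\frac1\alpha-\frac1{q+\kappa}}.$$

The two standard approaches miss this exponent. Discretizing the sphere at mesh $\sqrt\varepsilon$ leads to $D/2$ in place of $\kappa$. Local polynomials on a regular grid lead to $D/\alpha$, because an atom of $S$ leaves $C$ with only $\alpha$ derivatives when $\alpha$ is not even. The value $D/(\alpha+1)$ is smaller than both.

The effect of parity can be large. For $d=31$ and $\beta=1$, the relative regret is about $n^{-1/3}$ at $\alpha=2$, and about $n^{-1/13}$ for any fixed $\alpha\ne2$ close to $2$.

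Two complements are proved in the appendix. The second shows that the curse of dimensionality requires signed sources.

**Theorem 3.** *(a) The bound with factor $n^\eta$ in Theorem 2(a) is attained, for every $\alpha>1$, by one policy that is not told $\alpha$.*

*(b) On the laws in $\mathcal P$ supported on $[0,\infty)^d$, regret $n^{1/\alpha-1/q}(\log n)^{O(1)}$ is attainable for every $\alpha>1$.*

These are statistical results for fixed $d$. The constants may be very large, and we make no claim of computational efficiency.

## 6 Analysis

This section proves Theorem 2(a). *Step 1* converts extreme regret into total cost. *Step 2* treats objectives that are nearly finite-dimensional, which settles even $\alpha$. *Step 3* defines the roughness of a cell. *Step 4* shows that roughness can be measured and then reduced by cutting. *Step 5* decides where measuring is worth its cost, and *Step 6* adds up the costs.

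### Step 1: From extreme regret to total cost

Let $Z_n=\sum_{t\le n}\Delta(a_t)$.

**Lemma 1** (proved in the appendix). *Let $\varepsilon=\varepsilon(n)\to0$ with $\varepsilon\gtrsim n^{-1/q}$. For large $n$, every policy and every $P\in\mathcal P$:*

*(a) if $\mathbb P(Z_n>\varepsilon n)\le2ne^{-\log^2n}$, then $R_n\lesssim\varepsilon n^{1/\alpha}$;*

*(b) if $\mathbb P(Z_n\ge\varepsilon n)\ge1/4$, then $R_n\gtrsim\varepsilon n^{1/\alpha}$.*

Let $\mathcal E$ be the event that all completed calls to Estimate are accurate. There are at most $n$ calls, so $\mathbb P(\mathcal E^c)\le2ne^{-\log^2n}$. It therefore suffices to bound $Z_n$ on $\mathcal E$, which we assume from now on. Outside $\mathcal E$, the algorithm may act arbitrarily if an instruction cannot be executed.

### Step 2: Elimination

**Lemma 2.** *Suppose that $\Delta(b)\le3\varepsilon$, and that $\mathcal W$ consists of $N$ compact sets, one of which contains an optimal direction. Suppose that on each set, $C$ is uniformly within $\varepsilon'=\varepsilon/(6m)$ of a member of a known space of continuous functions of dimension at most $m$. Then Eliminate returns a direction with $\Delta\le\varepsilon$, at cost $O(Nm^{q+1}\varepsilon^{1-q}\log^2n)$.*

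*Proof.* Eliminate treats each set $W$ in phases $\delta=2^s\varepsilon'$, starting from the first such value above $L$ and halving down to $\varepsilon'$.

In each phase, restrict the function space to the current $W$. Choose interpolation points in $W$ that maximize the absolute determinant of the evaluation matrix. There are at most $m$ of them, and by Cramer's rule their Lagrange functions are bounded by $1$ on $W$. Estimate $C$ to accuracy $\delta$ at these points, and also obtain such an estimate $\widehat C_b$ at $b$. The interpolant $\widehat C$ satisfies
$$|\widehat C-C|\le m(\delta+\varepsilon')+\varepsilon'\le3m\delta\quad\text{on }W.$$
Keep only the points with $\widehat C\ge\widehat C_b-4m\delta$, and drop $W$ if none remain.

Optimal directions survive, and every survivor has $\Delta\le3\varepsilon+8m\delta\le26m\delta$. Thus each pull in phase $\delta$ costs $O(m\delta)$, and the phase costs $O(m^2\delta^{1-q}\log^2n)$. Summing over phases and sets gives the stated cost. Finally, return the survivor with the largest interpolated value over all sets. Its gap is at most $6m\varepsilon'=\varepsilon$. ∎

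For even $\alpha$, (3) is a polynomial of degree $\alpha$, so Lemma 2 applies with $N=1$. Summing over rounds gives
$$Z_n\lesssim\varepsilon_n^{1-q}\log^2n+n\varepsilon_n\lesssim n\varepsilon_n\log^2n,$$
and Lemma 1(a) finishes this case. For the rest of the section, $\alpha$ is not an even integer.

### Step 3: Cells and their roughness

Let $Q=[-1,1]^D$. A *root* is one of the $d$ maps $\mathbb R^D\to\mathbb R^d$ that insert a coordinate equal to $1$. A *cell* is a map $\varphi=\text{root}\circ A$, where $A$ is an invertible affine map with $A(3Q)\subset3Q$. The *size* of $A$, or of $\varphi$, is the $\ell_\infty$ operator norm of the linear part of $A$.

A cell parametrizes the directions $a_\varphi(z)=\varphi(z)/|\varphi(z)|$. The sets $a_\varphi(Q)$ of the roots cover $\mathbb S$ up to sign, which does not affect $C$. With the affine functions $\ell_\theta(z)=\langle\varphi(z),\theta\rangle$, formula (3) becomes
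$$f_\varphi(z):=|\varphi(z)|^\alpha C(a_\varphi(z))=\int|\ell_\theta(z)|^\alpha\,dS(\theta).$$

Fix an integer $k>\alpha+2$, to be chosen in Lemma 5. Define
$$w(t,u)=\frac{|u|^k}{(t^2+u^2)^{(k-\alpha)/2}},\qquad\omega(\ell)=w(\ell(0),\|\nabla\ell\|_1),\qquad\rho(\varphi)=\int\omega(\ell_\theta)\,dS,$$
with $w(0,0)=0$. We call $\rho(\varphi)$ the *roughness* of the cell. It weighs the hyperplanes $\{\ell_\theta=0\}$ that pass through or near the cell. The roughness of the segment from $x$ to $x+v$ is
$$J(x,v)=\int w\big(\ell_\theta(x),\langle\nabla\ell_\theta,v\rangle\big)\,dS.$$

The function $w$ is homogeneous of degree $\alpha$, even in each variable, and nondecreasing in $|u|$. For $0<h\le1$ and $|t'-t|\le|u|$, it satisfies
$$h^kw(t,u)\le w(t,hu)\le h^\alpha w(t,u),\qquad w(t',u)\asymp w(t,u).\tag{4}$$

We use three properties of roughness.

- **(R1)** For $x\in Q$ and $M\ge1$, the map $z\mapsto\varphi(x+z/M)$ has roughness $O(M^{-\alpha}\rho(\varphi))$.
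- **(R2)** The map $z\mapsto\varphi(x+\sum_iz_iv_i)$ has roughness at most $D^k\sum_iJ(x,v_i)$.
- **(R3)** If $\varphi$ has size $\sigma$, then on $3Q$ the function $C\circ a_\varphi$ is within $O(\rho(\varphi)+\sigma^k)$ of a polynomial of degree less than $2k$.

The first two follow from (4). For (R3), put $U=\|\nabla\ell\|_1$. If $|\ell(0)|\le6U$, then $|\ell|^\alpha\lesssim U^\alpha\asymp\omega(\ell)$ on $3Q$. Otherwise, the Taylor polynomial of $|\ell|^\alpha$ of degree $k-1$ has error $O(U^k|\ell(0)|^{\alpha-k})=O(\omega(\ell))$. Integrating against $S$ approximates $f_\varphi$ within $O(\rho(\varphi))$. Since $1\le|\varphi|\le3\sqrt d$, the factor $|\varphi|^{-\alpha}$ has a Taylor approximation with error $O(\sigma^k)$. The product of the two polynomials proves (R3).

### Step 4: Measuring roughness and splitting a cell

By (R1), splitting a cell into $\lambda^D$ cubes divides its roughness by about $\lambda^\alpha$. We need $\lambda^{\alpha+1}$ from almost the same number of parts. In this step, implied constants depend only on $d,\alpha,k$.

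The first lemma expresses the roughness of a short segment through finitely many values of $f_\varphi$. Its error is smaller by a factor $h$ than the a priori bound in (4).

**Lemma 3** (proved in the appendix). *For every $h\in(0,1]$ there is a finitely supported signed measure $\mu_h$ on $[-2,2]$ such that, for all real $t,u$,*
$$\Big|\int|t+su|^\alpha\mu_h(ds)-w(t,hu)\Big|\lesssim h^{\alpha+1}w(t,u).$$

The second lemma shows that a good partition exists. The *pieces* of a hyperplane arrangement are the closed, full-dimensional polytopes into which it cuts $Q$.

**Lemma 4** (proved in the appendix). *For every cell $\varphi$ and every $r\ge2$, there is an arrangement of $H\lesssim r^{1+1/(k-\alpha)}\log^2r$ hyperplanes such that any $x,y$ in a common piece satisfy*
$$\|y-x\|_\infty\le1/r,\qquad J(x,y-x)\lesssim r^{-\alpha-1}\rho(\varphi).$$

Together they allow the learner to find such a partition.

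**Lemma 5.** *For every $\eta>0$ there are constants $k$, $\lambda\ge2$, $\zeta>0$ and a finite set $\mathcal N\subset3Q$ with the following property. Given a bound $\rho\ge\rho(\varphi)$ and the values of $f_\varphi$ on $\mathcal N$ to within $\zeta\rho$, one can cut $Q$ into convex pieces so that:*

*(i) There are at most $\lambda^{D+\eta}$ pieces. Any polynomial of degree less than $2k$ takes both positive and negative values on at most $\lambda^{D-1+\eta}$ of them.*

*(ii) Each piece $B$ has a known invertible affine map $A_B$ of size at most $1/\lambda$ such that*
$$B\subset A_B(Q),\qquad A_B(0),A_B(e_1),\dots,A_B(e_D)\in B,\qquad\rho(\varphi\circ A_B)\le\lambda^{-\alpha-1}\rho.$$

*Proof.* Take $k>\alpha+2+2D/\eta$, and let $r$ be large. Implied constants do not depend on $r$.

*Measuring $J$.* Let $x\in Q$ and $v=he$, with $\|e\|_\infty=1$ and $0<h\le1/r$. Apply Lemma 3 with $t=\ell_\theta(x)$ and $u=\langle\nabla\ell_\theta,e\rangle$, and integrate against $S$. This gives
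$$J(x,v)=\int f_\varphi(x+se)\,\mu_h(ds)+O(r^{-\alpha-1}\rho),\tag{5}$$
and all the points $x+se$ lie in $3Q$.

For $|u|\le1$ we have $|\nabla w(t,u)|\lesssim|u|^{k-1}(t^2+u^2)^{(\alpha-k)/2}\le w(t,1)$. By homogeneity and (4), $J$ is therefore $O(\rho)$-Lipschitz on $Q\times Q$.

Take a finite $r^{-\alpha-1}$-net of the pairs $(x,v)$ above, and let $\mathcal N$ contain all points used in (5) for this net. Choose $\zeta$ so that $\zeta\|\mu_h\|_{\mathrm{TV}}\le r^{-\alpha-1}$ for the finitely many $h$ involved. We obtain an estimate $\widehat J$ with
$$|\widehat J(x,v)-J(x,v)|\lesssim r^{-\alpha-1}\rho\qquad\text{for all }x\in Q,\ \|v\|_\infty\le1/r.$$

*Choosing the pieces.* Select an arrangement that satisfies the conclusion of Lemma 4 with $\widehat J$ and $\rho$ in place of $J$ and $\rho(\varphi)$, with the constant enlarged by the estimation error. One exists by Lemma 4. Within its pieces, the true $J$ is again $O(r^{-\alpha-1}\rho)$.

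In each piece $B$, fix a point $x$ and choose $v_1,\dots,v_D\in B-x$ with maximal absolute determinant. Set $A_B(z)=x+\sum_iz_iv_i$. Cramer's rule gives $B\subset A_B(Q)$. The size is at most $D/r$, and (R2) bounds the roughness by $O(r^{-\alpha-1}\rho)$. So (ii) holds with $\lambda=r/c$, where $c$ does not depend on $r$.

*Counting.* An arrangement of $H$ hyperplanes in $\mathbb R^D$ has $O(H^D)$ open regions. The zero set of a nonzero polynomial of bounded degree meets $O(H^{D-1})$ of them, by the bound of Basu, Pollack and Roy [4] for sign conditions on a variety. A polynomial taking both signs on a piece vanishes in its interior. Since $D/(k-\alpha)<\eta/2$, both counts in (i) hold once $r$ is a large enough constant. ∎

### Step 5: The Partition procedure

Measuring a cell requires pulls throughout it, including in directions with a large gap. We therefore track a bound on the gap as well as on the roughness.

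Let $\rho_0\ge L$ be a constant bound on the roughness of the roots, which Theorem 1 provides. Put $\rho_i=\rho_0\lambda^{-(\alpha+1)i}$, and let $I$ be the first index with $\rho_I\le\varepsilon$. Each cell receives a *type* $(i,j)$ with $j\le i\le I$, and the roots have type $(0,0)$. We maintain the following invariant.

> A cell of type $(i,j)$ has size at most $\lambda^{-i}$ and roughness at most $\rho_i$, and $\Delta\lesssim\rho_j$ on $a_\varphi(3Q)$.

Partition is called with $\Delta(b)\le3\varepsilon$, and first estimates $C(b)$ to accuracy $\varepsilon$. Starting from the roots, it *splits* a cell of type $(i,j)$ if
$$(D+\alpha)(I-i)>\alpha(I-j).\tag{6}$$
Otherwise the cell is a *leaf*.

**Splitting.** Enlarge $\mathcal N$ by a fixed interpolation set for polynomials of degree less than $2k$. Estimate $C\circ a_\varphi$ on $\mathcal N$ to accuracy $\zeta(3\sqrt d)^{-\alpha}\rho_i$, and apply Lemma 5 with $\rho=\rho_i$.

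Next, interpolate the estimated values of $C(b)-C\circ a_\varphi$ by a polynomial $p$ of degree less than $2k$. Condition (6) forces $i<I$, so $\Delta(b)\le3\rho_i$. Together with (R3), this gives
$$|p-\Delta\circ a_\varphi|\le c_1\rho_i\quad\text{on }3Q$$
for a known constant $c_1$. Each piece $B$ is treated by the first rule that applies.

1. If $p\ge2c_1\rho_i$ throughout $B$, discard $B$.
2. If $p\le2c_1\rho_i$ throughout $B$, create the cell $\varphi\circ A_B$ with type $(i+1,i+1)$.
3. Otherwise, create this cell with type $(i+1,j)$.

Rule 1 never discards an optimal direction. Lemma 5 gives the size and roughness in the invariant. Since $\lambda\ge2$, we have $A_B(3Q)\subset3Q$, so a cell created by rule 3 inherits its parent's gap bound.

Under rule 2, $\Delta\ge0$ implies $|p|\le2c_1\rho_i$ on $B$. Hence $p\circ A_B$ obeys this bound on the simplex with vertices $0,e_1,\dots,e_D$. All norms on polynomials of degree less than $2k$ are equivalent, so $|p\circ A_B|\lesssim\rho_i$ on $3Q$. Thus $\Delta\lesssim\rho_{i+1}$ on the new cell, with a constant that does not depend on the parent's gap bound. This proves the invariant.

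**Leaves.** For a leaf of type $(i,j)$, divide $Q$ into $M^D$ equal cubes, where $M=\lceil c_2(\rho_i/\varepsilon)^{1/\alpha}\rceil$. Add their images under $a_\varphi$ to $\mathcal W$. By (R1) and (R3), on each cube $C\circ a_\varphi$ is within $O(M^{-\alpha}\rho_i)$ of a polynomial of degree less than $2k$. For large $c_2$, the family $\mathcal W$ therefore satisfies the hypotheses of Lemma 2 with $m=O(1)$.

### Step 6: Bound on the total cost

Write $s=I-i$, $l=I-j$ and $N_0=\lambda^{(D+\eta)I}$. Since $\rho_I\asymp\varepsilon$, we have
$$N_0\lesssim\varepsilon^{-\kappa-\eta},\qquad\rho_i\asymp\varepsilon\lambda^{(\alpha+1)s},\qquad\rho_j\asymp\varepsilon\lambda^{(\alpha+1)l}.$$

A cell of type $(i,j)$ arises from $j$ splits followed by $i-j$ uses of rule 3. Rule 3 applies only where $p-2c_1\rho_i$ takes both signs. By Lemma 5(i), the number of cells of this type is at most
$$d\,\lambda^{(D+\eta)j+(D-1+\eta)(i-j)}\le d\,N_0\,\lambda^{-(D-1)s-l}.\tag{7}$$

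Splitting one such cell costs $O(\rho_j\rho_i^{-q}\log^2n)$. Splitting all of them costs at most a constant times
$$N_0\,\varepsilon^{1-q}\log^2n\cdot\lambda^{\alpha l-(D-1+(\alpha+1)q)s}.$$
The exponent of $\lambda$ is negative, by (6) and $q\ge1$.

A leaf contributes $M^D\lesssim\lambda^{(\alpha+1)Ds/\alpha}$ sets to $\mathcal W$. By (7), the leaves of one type contribute at most a constant times
$$N_0\,\lambda^{((D+\alpha)s-\alpha l)/\alpha}\le N_0$$
sets, because (6) fails for leaves.

There are $O(\log^2n)$ types. With Lemma 2, a round therefore costs $O(\varepsilon^{1-q-\kappa-\eta}\log^4n)$. It returns $b$ with $\Delta(b)\le\varepsilon$, which suffices for the next round. Summing over rounds and adding the final pulls of $b$ gives
$$Z_n\lesssim\varepsilon_n^{1-q-\kappa-\eta}\log^4n+n\varepsilon_n\lesssim n^{1+\eta}\varepsilon_n.$$
We may assume $\eta$ is small, so that $n^\eta\varepsilon_n\to0$. Lemma 1(a) now proves Theorem 2(a). ∎

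## 7 Lower bound

This section proves Theorem 2(b). Set $\varepsilon=c\,n^{-1/(q+\kappa)}$ for a small constant $c$, and $u=\varepsilon^{-1/(\alpha\beta)}$. Note that $\varepsilon^2u^{-\alpha}=\varepsilon^q$. We first suppose that $\alpha$ is not even.

**Step 1: A law with no preferred direction.** Let $P_0$ have density $p_0(x)\propto\max(1,|x|)^{-d-\alpha}$. All its projections have the same density $p_1(y)\asymp(1+|y|)^{-1-\alpha}$, and their tails equal $C_0x^{-\alpha}$ for $x\ge1$. So $P_0\in\mathcal P$ when $L$ is large.

**Step 2: A perturbation seen only from a small cap.** Write $\xi=(\xi_1,\xi')$. Fix a smooth $\psi:\mathbb R^D\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. Let $g$ be the real function with Fourier transform
$$\widehat g(\xi)=\frac{\pi\alpha}{c_\alpha}\,|\xi_1|^\alpha\chi(\xi_1)\,\psi(\xi'/\xi_1),$$
taken to be zero when $\xi_1=0$.

Decomposing $\chi$ dyadically gives $\widehat g(\xi)=\sum_{j\ge0}2^{-j\alpha}\widehat g_0(2^j\xi)$, where $\widehat g_0$ is smooth and compactly supported. Hence $g(x)=\sum_j2^{-j(\alpha+d)}g_0(2^{-j}x)$ with $g_0$ a Schwartz function, and so $|g(x)|\lesssim(1+|x|)^{-d-\alpha}$. Also $\int g=\widehat g(0)=0$.

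The first marginal $\gamma$ of $g$ has transform $(\pi\alpha/c_\alpha)|\xi_1|^\alpha\chi(\xi_1)$. By (2),
$$|\gamma(y)|\lesssim(1+|y|)^{-1-\alpha},\qquad\Big|\int_{|y|>z}\gamma(y)\,dy-z^{-\alpha}\Big|\lesssim z^{-\alpha(1+\beta)}\quad(z>0).\tag{8}$$
For $z\le1$, the second bound holds simply because $\gamma$ is integrable.

For $0<h\le1$, define
$$g_\varepsilon(x)=\varepsilon\,u^{-\alpha-d}h^D\,g(x_1/u,\ hx'/u).$$
Since $u\ge1\ge h$,
$$|g_\varepsilon(x)|\lesssim\varepsilon h^D(u+h|x|)^{-d-\alpha}\lesssim\varepsilon h^{-\alpha-1}p_0(x).$$
Take $h$ to be a large constant times $\varepsilon^{1/(\alpha+1)}$. Then $|g_\varepsilon|\le p_0/2$, so $p_0+g_\varepsilon$ is a probability density.

**Step 3: Its projections.** We have $\widehat g_\varepsilon(\xi)=\varepsilon u^{-\alpha}\widehat g(u\xi_1,u\xi'/h)$. Restricting this to the line through $a$ shows that $\langle a,X\rangle$ now has density
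$$p_1(y)+\varepsilon\Psi(a)\,v^{-\alpha-1}\gamma(y/v),\qquad\Psi(a)=|a_1|^\alpha\psi\Big(\frac{a'}{ha_1}\Big),\quad v=u|a_1|.$$
The second term is zero outside the double cap $\{|a'|<h|a_1|\}$. There, the law of the observation is exactly as under $P_0$.

Inside the cap, $v\asymp u$. By (8), the tail changes by
$$\varepsilon\Psi(a)x^{-\alpha}+O(\varepsilon u^{\alpha\beta}x^{-\alpha(1+\beta)}).$$
Since $\varepsilon u^{\alpha\beta}=1$, the new law belongs to $\mathcal P$ for $L\ge L_0$, with $C(a)=C_0+\varepsilon\Psi(a)$. Every pull outside the cap costs $\varepsilon$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, a pull inside the cap contributes at most a constant times
$$\varepsilon^2\int(v+|y|)^{-2\alpha-2}(1+|y|)^{1+\alpha}\,dy\lesssim\varepsilon^2u^{-\alpha}=\varepsilon^q.$$

**Step 4: Hiding the cap.** There are $N\gtrsim h^{-D}\asymp\varepsilon^{-\kappa}$ disjoint rotated copies of the cap. Fix a policy. Under $P_0$, the number $T$ of pulls in one of these copies has mean at most $n/N$. Let $P_1$ be the perturbed law rotated to that copy.

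By the chain rule, the divergence between the histories under $P_0$ and $P_1$ is $O(n\varepsilon^{q+\kappa})$, which is at most $1/8$ for small $c$. The inequalities of Markov and Pinsker give
$$\mathbb P_1(T\le n/2)\ge1-2/N-1/4\ge1/2$$
for large $n$. On this event $Z_n\ge\varepsilon n/2$, and Lemma 1(b) gives the claim.

**Even $\alpha$.** Let $X=Ye_V$, where $V$ is uniform on $\{1,2\}$ and $Y$ has the Pareto density $\alpha y^{-1-\alpha}$ on $[1,\infty)$. Obtain $P_j$ by changing this density when $V=j$: multiply it by $1+\varepsilon$ on $(u,\infty)$, and rescale it on $[1,u]$ to keep total mass one. Since $\varepsilon\le x^{-\alpha\beta}$ for $x\le u$, both laws belong to $\mathcal P$ for large $L$, with
$$C_j(a)=\tfrac12\big(|a_1|^\alpha+|a_2|^\alpha+\varepsilon|a_j|^\alpha\big).$$

As $\alpha\ge2$, the two gaps of any direction sum to at least $\varepsilon/2$. Even if each $X_t$ is fully observed, the divergence is $O(n\varepsilon^2u^{-\alpha})=O(n\varepsilon^q)\le1/8$. Under one of the two laws, therefore, $Z_n\ge\varepsilon n/4$ with probability at least $3/8$. Lemma 1(b) completes the proof. ∎

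## A Proof of Theorem 1

Applying (1) to the coordinates gives $\mathbb P(|X|>x)\lesssim x^{-\alpha}$. Integrating (1) gives, as $x\to\infty$,
$$\mathbb E\min(|\langle a,X\rangle|,x)^\alpha=\alpha C(a)\log x+O(1).$$
The left side differs from $\mathbb E[|\langle a,X\rangle|^\alpha\mathbf 1\{|X|\le x\}]$ by at most $x^\alpha\mathbb P(|X|>x)=O(1)$. Hence the measures
$$S_x(\cdot)=\frac{\mathbb E\big[|X|^\alpha\mathbf 1\{0<|X|\le x,\ X/|X|\in\cdot\}\big]}{\alpha\log x}$$
satisfy $\int|\langle a,\theta\rangle|^\alpha dS_x\to C(a)$. Since $\sum_i|\theta_i|^\alpha\ge d^{-\alpha/2}$ on $\mathbb S$, their masses are at most $d^{1+\alpha/2}L+o(1)$. Any weak limit point satisfies (3).

Now let $F_a(x)=\mathbb P(|\langle a,X\rangle|\le x)$ and $x_0=(n/\log^2n)^{1/\alpha}$. Since $1/q<\min(\beta,1)$, condition (1) gives
$$-\log F_a(x)=\big(C(a)+o(n^{-1/q})\big)x^{-\alpha},\tag{9}$$
uniformly over $x\ge x_0$, $a\in\mathbb S$ and $P\in\mathcal P$. We also have
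$$\int_0^\infty(1-e^{-yx^{-\alpha}})\,dx=y^{1/\alpha}\Gamma(1-1/\alpha).\tag{10}$$
As $\mathbb E[G_n^*]=\sup_a\int_0^\infty(1-F_a^n)$ and $x_0=o(n^{1/\alpha})$, the second claim follows. ∎

## B Proof of Lemma 1

We use the identity $R_n=\sup_a\int_0^\infty\big(\mathbb P(G_n\le x)-F_a(x)^n\big)dx$.

**(a)** For $x\ge x_0$, the process $\mathbf 1\{G_t\le x\}/\prod_{s\le t}F_{a_s}(x)$ is a martingale with mean one. On $\{Z_n\le\varepsilon n\}$, (9) bounds the final product by $\exp(-n(C^*-2\varepsilon)x^{-\alpha})$. Therefore
$$\mathbb P(G_n\le x)\le e^{-n(C^*-2\varepsilon)x^{-\alpha}}+2ne^{-\log^2n},\qquad F_a(x)^n\ge e^{-n(C^*+\varepsilon)x^{-\alpha}}.$$

Put $x_1=n^{2/(\alpha-1)}$ and split the integral into three parts. The part over $[0,x_0]$ is at most $x_0\mathbb P(G_n\le x_0)$, which decays faster than any power of $n$. The part over $[x_0,x_1]$ is at most $O(\varepsilon n^{1/\alpha})$, by (10). Beyond $x_1$, the integrand is at most $1-F_a^n\lesssim nx^{-\alpha}$, which contributes $O(1/n)$.

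**(b)** Let $F_*$ correspond to a maximizer of $C$. Telescoping $\mathbf 1\{G_t\le x\}F_*(x)^{n-t}$, with $G_0=0$, gives
$$\mathbb P(G_n\le x)-F_*(x)^n=\sum_{t\le n}F_*(x)^{n-t}\,\mathbb E\big[\mathbf 1\{G_{t-1}\le x\}(F_{a_t}(x)-F_*(x))\big].$$
By (1), this is at least
$$x^{-\alpha}F_*(x)^n\,\mathbb E[Z_n\mathbf 1\{G_n\le x\}]-2Lnx^{-\alpha(1+\beta)}.$$

The first term is nonnegative. For a large constant $c'$ and $x\in[c'n^{1/\alpha},2c'n^{1/\alpha}]$, a union bound gives $\mathbb P(G_n>x)\le1/8$ and $F_*(x)^n\ge7/8$. On that interval the expectation is at least $\varepsilon n/8$, so the first term contributes at least a constant times $\varepsilon n^{1/\alpha}$.

The second term integrates over $[x_0,\infty)$ to $n^{1/\alpha-\beta}(\log n)^{O(1)}=o(\varepsilon n^{1/\alpha})$. On $[0,x_0]$, the original integrand is at least $-F_*(x_0)^n$, which is negligible by (9). ∎

## C Proof of Lemma 3

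**A local inverse of convolution with $|t|^\alpha$.** Let $\Lambda_0$ be the distribution with Fourier transform $(1-\chi(\xi))|\xi|^{1+\alpha}/c_\alpha$. This is where we need $\alpha$ not to be even. By the second fact in Section 3, $(1-\chi)\Lambda_0$ is a Schwartz function.

Subtract from $\chi\Lambda_0$ a smooth function supported in $[-1,1]$ with the same moments of orders $0,\dots,k-1$. The result $\Lambda$ is supported in $[-1,1]$ and annihilates polynomials of degree less than $k$. Its transform equals $|\xi|^{1+\alpha}/c_\alpha$ up to a rapidly decaying term.

By (2), the transform of $\Lambda*(\chi|\cdot|^\alpha)$ is $1$ plus a rapidly decaying function. Also, $\Lambda*((1-\chi)|\cdot|^\alpha)$ is smooth. Hence
$$\Lambda*|\cdot|^\alpha=\delta_0+E$$
with $E$ smooth. For large $|t|$, subtracting from $s\mapsto|t-s|^\alpha$ its Taylor polynomial of degree $k-1$ shows that $|E(t)|\lesssim|t|^{\alpha-k}$. Thus $|E(t)|\lesssim w(t,1)$ for all $t$.

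**A smooth solution.** Let $w_h(t)=\chi(t)w(t,h)$. Since $k>\alpha+2$,
$$\|w_h\|_1\le h^{\alpha+1}\int w(t,1)\,dt\lesssim h^{\alpha+1},$$
$$|w_h(t)-w(t,h)|\le\mathbf 1\{|t|\ge\tfrac12\}\,h^k|t|^{\alpha-k}\lesssim h^{\alpha+1}w(t,1).$$
The function $m_h=\Lambda*w_h$ is smooth, is supported in $[-2,2]$, and has vanishing moments of orders below $k$. It satisfies
$$m_h*|\cdot|^\alpha=w_h+E*w_h,\qquad|E*w_h|(t)\lesssim h^{\alpha+1}w(t,1).$$
So the measure $m_h(-s)\,ds$ obeys the required inequality for $u=1$.

**Discretization.** Replace this measure by a Riemann sum. Restore the vanishing moments with weights at $k$ fixed points; these weights tend to zero with the mesh.

Let $T_t=0$ for $|t|\le4$, and otherwise let $T_t$ be the Taylor polynomial of $s\mapsto|t+s|^\alpha$ of degree $k-1$. The functions
$$s\mapsto\big(|t+s|^\alpha-T_t(s)\big)/w(t,1)$$
are bounded in $C^1[-2,2]$, uniformly in $t$. A fine enough mesh therefore adds an error of at most $h^{\alpha+1}w(t,1)$ for all $t$ at once.

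Homogeneity extends the inequality to every $u\ne0$. For $u=0$, both sides vanish. ∎

## D Proof of Lemma 4

If $\rho(\varphi)=0$, a regular grid suffices. Otherwise, weight $S$ by $\omega(\ell_\theta)/\rho(\varphi)$, and normalize each nonconstant $\ell_\theta$ so that $\|\nabla\ell\|_1=1$. This gives a probability measure $\nu$ on affine functions with
$$J(x,y-x)=\rho(\varphi)\int\frac{w(\ell(x),\ell(y)-\ell(x))}{\omega(\ell)}\,d\nu(\ell).\tag{11}$$

Put $\tau=r^{-1/(k-\alpha)}$. Call $\ell$ *bad* for the pair $(x,y)$ if
$$|\ell(y)-\ell(x)|>\tau|\ell(x)|+r^{-2}.$$
In the coefficients of $\ell$, each bad set is a Boolean combination of four half-spaces. These sets therefore have VC dimension bounded in terms of $D$. By the ε-net theorem [12], some family of $O(r\log r)$ normalized functions meets every bad set of $\nu$-measure greater than $1/r$.

For each $\ell$ in this family, cut $Q$ along $\ell=0$ and along the levels $\ell=\pm r^{-2}(1+\tau)^j$, $j\ge0$. The range of $\ell$ on $Q$ has length $2$, so only $O(\tau^{-1}\log r)$ of these hyperplanes meet $Q$. Add $O(r)$ coordinate hyperplanes to make all pieces have $\ell_\infty$ diameter at most $1/r$. The total number of hyperplanes is as claimed.

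Let $x,y$ lie in one piece. No function of the family is bad for $(x,y)$, so the bad set has measure at most $1/r$. Write $t=|\ell(x)|$ and $s=|\ell(y)-\ell(x)|\le1/r$. By (4), $\omega(\ell)\asymp w(t,1)$, and the integrand in (11) is always $O(r^{-\alpha})$. Bad functions thus contribute $O(r^{-\alpha-1})$.

For any other $\ell$, one of three cases holds.

- If $s\le2r^{-2}$, the integrand is $O(r^{-2\alpha})$.
- If $t>1$, then $w(t,s)\le r^{-k}t^{\alpha-k}$, so the integrand is $O(r^{-k})$.
- Otherwise $0<t\le1$ and $s\le2\tau t$. Then $\omega(\ell)\asymp1$ and $w(t,s)\le s^\alpha(s/t)^{k-\alpha}\lesssim r^{-\alpha-1}$.

Each bound is $O(r^{-\alpha-1})$, because $\alpha>1$ and $k>\alpha+2$. ∎

## E Proof of Theorem 3

**(a)** Let $\widehat p_a(u)$ be the empirical frequency of $|\langle a,X\rangle|>u$. The accuracy statements below follow from (1) and Bernstein's inequality for large $n$, and we include them in the event $\mathcal E$.

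First pull each point of a $(\log n)^{-2}$-net of $\mathbb S$ a total of $\lceil e^{\sqrt{\log n}}\rceil$ times, which takes $n^{o(1)}$ pulls. With $u_0=\exp((\log n)^{1/3})$, let $b$ maximize $\widehat p_a(u_0)$ over the net, and put
$$\widetilde\alpha=\log\big(\widehat p_b(u_0)/\widehat p_b(eu_0)\big).$$
Then $\Delta(b)\le1/\log n$ and $|\widetilde\alpha-\alpha|\le1/\log n$. Since $u^{\widetilde\alpha}\asymp u^\alpha$ for $1\le u\le n$, this estimate determines all later thresholds and sample sizes up to constant factors. Start the rounds at $\varepsilon=1/\log n$.

At the start of each round, recompute the logarithmic ratio on the current $b$. Use a threshold with $u^{-\alpha\beta}\asymp\varepsilon/\log^3n$ and $\varepsilon^{-q}(\log n)^{O(1)}$ fresh pulls. Since $\Delta(b)\le3\varepsilon$ and $C(b)\ge1/(2L)$, this costs $\varepsilon^{1-q}(\log n)^{O(1)}$ and gives $\widehat\alpha$ with
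$$|\widehat\alpha-\alpha|\le\varepsilon/\log^2n.$$
If an even integer lies within this distance of $\widehat\alpha$, replace $\widehat\alpha$ by it. For large $n$ this happens exactly when $\alpha$ is even, and then $\widehat\alpha=\alpha$. Computing $\varepsilon_n$ from $\widehat\alpha$ changes it by at most a constant factor.

Let $\widetilde C$ be the integral (3) with exponent $\widehat\alpha$. Then $|\widetilde C-C|\lesssim\varepsilon/\log^2n$ and $u^{\widehat\alpha-\alpha}=1+O(\varepsilon/\log n)$. So Estimate, run with $\widehat\alpha$, estimates $\widetilde C$ with an additional error $o(\varepsilon)$.

A round uses only the form (3) of its objective and estimates with tolerance $\delta\gtrsim\varepsilon$. We can therefore run it on $\widetilde C$, after doubling $L$ and halving the tolerances. Its output has gap at most $(1+o(1))\varepsilon$, below the $3\varepsilon/2$ that the next round requires.

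Finally, the constructions in Section 6 and Appendices C and D are uniform over compact sets of exponents that avoid the even integers, since $1/c_\alpha$ is bounded there. Their constants thus stay bounded as $\widehat\alpha\to\alpha$, and the cost bound of Step 6 holds up to logarithmic factors.

**(b)** Here $S$ is supported on the positive orthant, so $C$ has a maximizer in that orthant. Cover the positive part of $\mathbb S$ by $O(\log^dn)$ boxes, in which each coordinate ranges over $[0,1/n]$ or over a dyadic interval $[x,2x]$.

In a given box, let $\bar a$ be $a$ with the coordinates of the first kind set to zero. This changes the integral (3) by $O(1/n)$. Let $a^\circ$ be the center of the box, treated in the same way. For $\theta\ge0$,
$$\langle\bar a,\theta\rangle=\langle a^\circ,\theta\rangle(1+z),$$
where $z$ is affine in $a$ and $|z|\le1/3$.

Truncating the binomial series of $(1+z)^\alpha$ at degree $O(\log n)$ and integrating shows that $C$ is within $O(1/n)$ of a polynomial of that degree on the box. Lemma 2 therefore applies in every round, with $N$ and $m$ both $(\log n)^{O(1)}$. Stopping at $\varepsilon_n=n^{-1/q}$ and applying Lemma 1(a) gives the claim. ∎
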